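# Derandomizing Non-monotone $k$-submodular Maximization: Algorithms and Tight Query Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

A non-negative $k$-submodular function on $n$ elements can be maximized within a factor $1/2$ by a randomized algorithm with $\mathcal O(kn)$ value queries. Whether this guarantee can be obtained deterministically has been open, and the earlier deterministic ratios known to us tend to $1/3$ as $k$ grows. We settle the question. We give a deterministic $(1/2-\epsilon)$-approximation with $2^{\mathcal O(1/\epsilon)}k^2n^2$ queries, and prove that $2^{\Omega(1/\epsilon)}$ queries are necessary when $k$ and $n$ are large. Reaching exactly $1/2$ deterministically takes $2^{\Omega(\min\{k,\sqrt n\})}$ queries. For fixed $k$ we go above $1/2$ with $n^{\mathcal O(\log\log n)}$ queries, coming within $\epsilon$ of the optimal randomized ratio $k/(2k-1)$ for every $k\ge7$.

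## 1 Introduction

Many selection problems in machine learning ask which items to use and also which of $k$ roles each item should play. Examples include coupled feature selection, sensor placement with several kinds of sensors, and influence maximization with several topics (Singh et al., 2012; Ohsaka & Yoshida, 2015). Diminishing returns in such problems are modeled by $k$-submodular functions (Huber & Kolmogorov, 2012). If a badly chosen role can lower the utility, the function is non-monotone. This case includes Max $k$-Cut and other partitioning objectives built from symmetric submodular functions (Iwata et al., 2016).

**Hardness.** Iwata et al. (2016) gave a randomized $1/2$-approximation for the non-monotone problem. No larger constant is possible for all $k$, since beating $k/(2k-1)$ by a constant takes exponentially many queries (Chen, 2026).

**Randomness in $k$-submodular maximization.** The deterministic greedy algorithm achieves $1/3$ (Ward & Živný, 2016). For ordinary submodular functions, Buchbinder & Feldman (2018) closed the same gap between $1/3$ and $1/2$ by maintaining a small explicit distribution over solutions. Oshima (2017) extended their method to monotone $k$-submodular functions and left the non-monotone case open.

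The obstacle is that one label of an element may be harmful, and the algorithm cannot tell which. A randomized algorithm is safe because it gives *the same* partial solution a chance of receiving two different labels. Simulating this directly doubles the number of solutions at every element. This leads to our question: *can a deterministic algorithm achieve the ratio $1/2$ for non-monotone $k$-submodular maximization, and at what cost?*

### 1.1 Our Contributions

First, we give a deterministic algorithm, Paired-Greedy, that achieves $1/2-\epsilon$ with $2^{\mathcal O(1/\epsilon)}k^2n^2$ queries (Theorem 2). It builds solutions in pairs. One application of $k$-submodularity then pays for all the disagreements within a pair, so only $\mathcal O(1/\epsilon)$ doublings are needed.

Second, we show that the exponential dependence on $1/\epsilon$ is necessary (Theorem 6). The exact ratio $1/2$, which a randomized algorithm attains with linearly many queries, is therefore out of reach of polynomial deterministic algorithms. Over a wide range of query budgets $T$, the best deterministic ratio is $1/2-\Theta(1/\log T)$ (Corollary 9).

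Lastly, we show that this barrier needs $k$ to grow. For fixed $k$, we derandomize every algorithm in the framework of Iwata et al. with ratio at least $1/2$, losing $\epsilon$ and using $n^{\mathcal O(\log\log n)}$ queries (Theorem 10). We do not know whether a polynomial number of queries suffices here.

### 1.2 Related Work

For non-monotone functions, Oshima (2021) improved the randomized ratio to $\frac{k^2+1}{2k^2+1}$ for $k\geq3$ and to $\frac{\sqrt{17}-3}{2}$ for $k=3$. Aggarwal (2026) obtained $\frac{k}{2k-1}-\epsilon$ for fixed $k\ge5$. Under support constraints, Chen et al. (2026) went beyond $1/3$ with a random greedy algorithm, and Wang et al. (2026) reached $0.48$ for a matroid. Among deterministic results, we also recall a ratio of $k/(3k-2)$ attributed to Hiraishi and Oshima, which is at most $3/7$ for $k\geq 3$. Adamczyk et al. (2026) study universal sets for ordinary submodular functions.

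Our proofs borrow several tools.

- Transforming an optimum step by step into the output is the analysis of Buchbinder et al. (2015), Ward & Živný (2016) and Iwata et al. (2016). Our mixing probabilities come from their proportional rule.
- The sparsification step is that of Buchbinder & Feldman (2018).
- Our initialization is a simultaneous greedy algorithm (Feldman et al., 2023; Buchbinder & Feldman, 2025).
- Our rounds use decreasing thresholds (Badanidiyuru & Vondrák, 2014) and resemble those of parallel double greedy (Ene et al., 2018; Chen et al., 2019).
- The lower bound hides an optimum behind a function of the support size, as in Feige et al. (2011) and Iwata et al. (2016).
- The sample space in Section 5 adapts the induced-matching construction of Fischer et al. (2002).

**Organization.** Section 2 fixes notation. Section 3 presents Paired-Greedy and Section 4 the matching lower bound. Section 5 treats fixed $k$.

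## 2 Preliminaries

Let $|V|=n$ and $k\ge2$. A *labeling* is a vector $\mathbf x\in\{0,1,\dots,k\}^V$, with support $\operatorname{supp}(\mathbf x)=\{e:\mathbf x(e)\ne0\}$. We write $\mathbf x\preceq\mathbf y$ if $\mathbf y$ agrees with $\mathbf x$ on $\operatorname{supp}(\mathbf x)$. The labeling $\mathbf x|_S$ equals $\mathbf x$ on $S$ and $0$ elsewhere, and $\mathbf x+\mathbf y$ combines labelings with disjoint supports. For $e\notin\operatorname{supp}(\mathbf x)$, the marginal $\Delta_{e,i}f(\mathbf x)$ is the change in $f$ when $e$ receives the label $i\in[k]$.

The labeling $\mathbf x\sqcap\mathbf y$ keeps the entries on which $\mathbf x$ and $\mathbf y$ agree and is $0$ elsewhere. The labeling $\mathbf x\sqcup\mathbf y$ is $0$ where they have different nonzero labels and is their maximum elsewhere.

**Definition 1.** A function $f$ is *$k$-submodular* if $f(\mathbf x)+f(\mathbf y)\ge f(\mathbf x\sqcap\mathbf y)+f(\mathbf x\sqcup\mathbf y)$ for all $\mathbf x,\mathbf y$.

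In particular,
$$f(\mathbf x)+f(\mathbf y)\ge2f(\mathbf x\sqcap\mathbf y)\qquad\text{if }\operatorname{supp}(\mathbf x)=\operatorname{supp}(\mathbf y).\tag{1}$$

**Lemma 1** (Ward & Živný, 2016). *A function $f$ is $k$-submodular if and only if both of the following hold.*

- *Orthant submodularity (OS): $\Delta_{e,i}f(\mathbf x)\ge\Delta_{e,i}f(\mathbf y)$ for $\mathbf x\preceq\mathbf y$ and $e\notin\operatorname{supp}(\mathbf y)$.*
- *Pairwise monotonicity (PM): $\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge0$ for $i\ne j$ and $e\notin\operatorname{supp}(\mathbf x)$.*

**Problem 1.** Given a value oracle for a non-negative $k$-submodular function $f$, find a labeling that maximizes $f$.

Let $\mathbf o$ be an optimal labeling. By (PM), every unlabeled element has a label with non-negative marginal, so we assume $\operatorname{supp}(\mathbf o)=V$.

## 3 A Paired Greedy Algorithm

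Define the *score* of $e\notin\operatorname{supp}(\mathbf x)$ as the mean of its two largest marginals:
$$w_e(\mathbf x)=\tfrac12\max_{i\ne j}\big(\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\big).$$
It is non-negative by (PM) and non-increasing in $\mathbf x$ by (OS).

The algorithm stores an explicit distribution $\mu$ over pairs $P=(\mathbf x,\mathbf y)$. All stored labelings have the same support $S$. For $e\notin S$, let
$$W_e(\mu)=\mathbb E_\mu\big[\tfrac12(w_e(\mathbf x)+w_e(\mathbf y))\big].$$
Two operations change $\mu$.

**Separate$(\mu)$** replaces each pair $(\mathbf x,\mathbf y)$ by $(\mathbf x,\mathbf x)$ and $(\mathbf y,\mathbf y)$, each with half its mass.

**Extend$(\mu,e)$** labels $e$ in every pair. For a pair $P$, let $\alpha,\beta,\gamma\in\mathbb R^k$ be the marginals of $e$ at $\mathbf x$, $\mathbf y$ and $\mathbf x\sqcap\mathbf y$. Let $i_1,i_2$ index the largest and second largest entries of $\gamma$. There are two moves:

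- *Agree* gives $e$ the label $i_1$ in both labelings.
- *Split* gives $e$ the label $i$ in $\mathbf x$ and $j$ in $\mathbf y$, where $i\ne j$ maximize $\alpha_i+\beta_j$.

For $r\in[k]$, and for a vector $\lambda$ with one entry $\lambda_P\in[0,1]$ per pair, put
$$\mathrm{agree}_P(r)=\frac{\alpha_{i_1}+\beta_{i_1}}2-2\gamma_r\mathbb 1[r\ne i_1],\qquad \mathrm{split}_P(r)=\frac{\alpha_i+\beta_j}2-\gamma_r,$$
$$L_r(\lambda)=\sum_P\mu(P)\big(\lambda_P\,\mathrm{agree}_P(r)+(1-\lambda_P)\,\mathrm{split}_P(r)\big).$$
Start from the vector $\lambda^*$ given by
$$\lambda_P^*=\frac{\gamma_{i_1}-\gamma_{i_2}}{\gamma_{i_1}+\gamma_{i_2}}\ \text{ if }\gamma_{i_2}>0,\qquad\lambda^*_P=1\ \text{ otherwise.}$$
While more than $k$ entries are fractional, some nonzero direction supported on them preserves $L_1,\dots,L_k$. Move in that direction until an entry reaches $0$ or $1$. With the resulting $\lambda$, apply Agree to a $\lambda_P$ fraction of the mass of $P$ and Split to the rest. The number of pairs grows by at most $k$.

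> **Algorithm 1: Paired-Greedy**
>
> **Input:** the function $f$ and an integer $\ell\ge2$.
>
> 1. Set $\mathbf z_1,\dots,\mathbf z_\ell\gets\mathbf 0$.
> 2. For each $e\in V$ in turn, choose $(h,i)$ maximizing $\Delta_{e,i}f(\mathbf z_h)$, call the maximum $g_e$, and set $\mathbf z_h(e)\gets i$.
> 3. For $h=1,\dots,\ell$:
>    - Set $S\gets\operatorname{supp}(\mathbf z_h)$ and let $\mu$ be the point mass on $(\mathbf z_h,\mathbf z_h)$.
>    - For rounds $t=1,\dots,3\ell$:
>      - For each $e\in V\setminus S$ in turn: if $W_e(\mu)\ge(1-\frac t{3\ell})g_e$, apply Extend$(\mu,e)$ and add $e$ to $S$.
>      - Apply Separate$(\mu)$.
> 4. Return the best labeling $\mathbf s$ in the $\ell$ final distributions.

**Theorem 2.** *Algorithm 1 is deterministic, makes $\mathcal O(\ell\,8^\ell k^2n^2)$ queries, and returns $\mathbf s$ with $f(\mathbf s)\ge(\frac12-\frac1\ell)f(\mathbf o)$.*

In round $t$ there are at most $2^{t-1}(1+kn)$ pairs, and each element costs $\mathcal O(k)$ queries per pair. Summing over rounds and runs gives the query bound. The remaining work, mostly Gaussian elimination, takes $2^{\mathcal O(\ell)}\mathrm{poly}(n,k)$ arithmetic operations. We turn to the approximation ratio.

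### 3.1 Construction of $\mathbf o^P$

For a pair $P=(\mathbf x,\mathbf y)$ with support $S$, define
$$\mathbf o^P=(\mathbf x\sqcap\mathbf y)+\mathbf o|_{V\setminus S}.$$
Thus $\mathbf o^P$ follows the pair where it agrees, is blank where it disagrees, and follows $\mathbf o$ on the unprocessed elements. Our potential is
$$\Phi(\mu)=\mathbb E_\mu\Big[\frac{f(\mathbf x)+f(\mathbf y)}2+f(\mathbf o^P)\Big].$$
Run $h$ starts with $\Phi=f(\mathbf z_h)+f(\mathbf o_h)$, where $\mathbf o_h=\mathbf z_h+\mathbf o|_{V\setminus\operatorname{supp}(\mathbf z_h)}$. By (PM), every $g_e$ is non-negative. Let $G=\sum_eg_e$.

**Lemma 3.** *After step 2 the following hold.*

1. *$|\Delta_{e,i}f(\mathbf x)|\le g_e$ whenever $\mathbf x\succeq\mathbf z_h$ for some $h$ and $e\notin\operatorname{supp}(\mathbf x)$.*
2. *$\sum_hf(\mathbf z_h)\ge G$.*
3. *$\sum_hf(\mathbf o_h)\ge(\ell-2)f(\mathbf o)$.*

*Proof.* In part 1, the upper bound follows from the greedy choice and (OS), and the lower bound then follows from (PM). Part 2 holds because $\sum_hf(\mathbf z_h)=\ell f(\mathbf 0)+G$.

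For part 3, let $D_h$ be the set on which $\mathbf o_h$ and $\mathbf o$ differ. By (1),
$$f(\mathbf o)-f(\mathbf o_h)\le2\big(f(\mathbf o)-f(\mathbf o|_{V\setminus D_h})\big).$$
The sets $D_h\subseteq\operatorname{supp}(\mathbf z_h)$ are disjoint. Hence (OS) and non-negativity give
$$\sum_h\big(f(\mathbf o)-f(\mathbf o|_{V\setminus D_h})\big)\le f(\mathbf o)-f(\mathbf o|_{V\setminus\bigcup_hD_h})\le f(\mathbf o).\qquad\square$$

### 3.2 Properties of $\mathbf o^P$ and $\Phi$

**Observation 1.** *Separate does not decrease $\Phi$.*

*Proof.* The mean of $\frac12(f(\mathbf x)+f(\mathbf y))$ is unchanged. For the other term, (1) gives $f(\mathbf x+\mathbf o|_{V\setminus S})+f(\mathbf y+\mathbf o|_{V\setminus S})\ge2f(\mathbf o^P)$. $\square$

**Lemma 4.** *Fix a pair $P=(\mathbf x,\mathbf y)$ and $e\notin S$. Let $w=w_e(\mathbf x\sqcap\mathbf y)$ and $D=w-\frac12(w_e(\mathbf x)+w_e(\mathbf y))\ge0$. For every $r\in[k]$,*
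$$\lambda^*_P\,\mathrm{agree}_P(r)+(1-\lambda^*_P)\,\mathrm{split}_P(r)\ge-3D.$$

*Proof.* Rename the labels so that $i_1=1$ and $i_2=2$, and write $\lambda=\lambda_P^*$. Then $w=(\gamma_1+\gamma_2)/2$. The left side is a gain, made of the terms in $\alpha$ and $\beta$, minus a loss, made of the terms in $\gamma_r$.

*The loss is at most $w$.* It equals $(1-\lambda)\gamma_1$ if $r=1$, and is at most $(1+\lambda)\gamma_2$ otherwise. If $\gamma_2\le0$, both quantities are at most $0\le w$. If $\gamma_2>0$, both equal $2\gamma_1\gamma_2/(\gamma_1+\gamma_2)\le w$.

*Split gains at least $w-D$.* If $\alpha$ and $\beta$ have maxima at different labels, use those labels. Otherwise, combine the best label of one vector with the second best label of the other. The two ways of doing so gain $w-D$ on average.

*Agree gains almost as much.* We claim that
$$\lambda(w-\alpha_1)\le2\big(w-w_e(\mathbf x)\big).\tag{2}$$
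By (OS), $\alpha_i\le\gamma_2$ for all $i\ne1$. There are two cases.

**Case 1: $\alpha_1\ge\gamma_2$.** Then $\alpha_1$ is the largest entry of $\alpha$, so $\alpha_1\ge w_e(\mathbf x)$. Since $w\geq w_e(\mathbf x)$, (2) follows.

**Case 2: $\alpha_1<\gamma_2$.** Then $w_e(\mathbf x)\le\gamma_2$, so the right side of (2) is at least $\gamma_1-\gamma_2$. By (PM), $\alpha_1\ge-\alpha_2\ge-\gamma_2$. This forces $\gamma_2>0$ and gives $w-\alpha_1\le\gamma_1+\gamma_2$. So the left side of (2) is at most $\gamma_1-\gamma_2$.

The same bound holds for $\beta_1$ and $\mathbf y$. The total gain is therefore at least $w-2D-(1-\lambda)D\ge w-3D$. $\square$

**Lemma 5.** *Each call of Extend$(\mu,e)$ in Algorithm 1 decreases $\Phi$ by at most $g_e/\ell$.*

*Proof.* Let $r=\mathbf o(e)$. For a pair $P$, let $a\in\mathbb R^k$ be the marginals of $e$ at $\mathbf o^P$ with $e$ erased. By (OS), $a\le\gamma$.

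Split changes $f(\mathbf o^P)$ by $-a_r\ge-\gamma_r$. Agree leaves it unchanged if $r=i_1$. Otherwise Agree changes it by $a_{i_1}-a_r\ge-2a_r\ge-2\gamma_r$, by (PM). So the change in $\Phi$ is at least $L_r(\lambda)=L_r(\lambda^*)$. By Lemma 4, this is at least
$$-3\big(\mathbb E_\mu[w_e(\mathbf x\sqcap\mathbf y)]-W_e(\mu)\big).\tag{3}$$

Suppose the call is made in round $t$, and let $\mu_0$ be the distribution at the start of that round. Each current pair descends from a pair $(\mathbf x_0,\mathbf x_0)$ of $\mu_0$, and $\mathbf x_0\preceq\mathbf x\sqcap\mathbf y$. Hence
$$\mathbb E_\mu[w_e(\mathbf x\sqcap\mathbf y)]\le W_e(\mu_0)\le\Big(1-\frac{t-1}{3\ell}\Big)g_e.$$
For $t=1$, the last inequality follows from Lemma 3. For $t>1$, it holds because $e$ failed the test in round $t-1$ and neither operation increases $W_e$. Since $W_e(\mu)\ge(1-\frac t{3\ell})g_e$, the quantity (3) is at least $-g_e/\ell$. $\square$

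### 3.3 Proof of Theorem 2

The threshold in the last round is $0$, so every run ends with $S=V$. After the last Separate, all pairs have the form $(\mathbf x,\mathbf x)$ and $\Phi=2\,\mathbb E_\mu f(\mathbf x)\le2f(\mathbf s)$. Observation 1 and Lemma 5 give, for every $h$,
$$2f(\mathbf s)\ge f(\mathbf z_h)+f(\mathbf o_h)-G/\ell.$$
Summing over $h$ and applying Lemma 3, we get $2\ell f(\mathbf s)\ge G+(\ell-2)f(\mathbf o)-G$. $\square$

## 4 A Matching Lower Bound

We now show that the factor $2^{\mathcal O(1/\epsilon)}$ cannot be avoided, even with unlimited computation between queries.

**Theorem 6.** *Let $0<\epsilon\le1/100$, $k\ge36/\epsilon$ and $n\ge1/\epsilon^2$. For every deterministic algorithm that makes at most $\exp(\frac1{600\epsilon})-1$ queries, there is a non-negative $k$-submodular function $f$ on which its output has value less than $(\frac12-\epsilon)\max f$.*

We answer all queries by a concave function of the support size, and plant an optimum afterwards. The concave function is chosen so that the gap exceeds $2$. Planting then makes the marginals of non-optimal labels slightly negative, which violates (PM). We repair this with a bonus for labels that differ from those of the nearest queries. Of two labels of one element, at most one can match a given query, so the two together always collect enough.

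### 4.1 Construction of $f$

Put $\eta=10\epsilon\le\frac1{10}$, $\delta=\frac1{60}$ and $\tau=\eta\delta=\epsilon/6$. Define $\varphi$ on $[0,1]$ by
$$\varphi(0)=0,\qquad\varphi'(t)=(1-t)(1-\eta t)+2\tau.$$
Then $\varphi$ is increasing and concave, and
$$\varphi''\le-1+\eta,\qquad\varphi'''=2\eta,\qquad\varphi'(\tau)\ge1,\qquad\varphi(1)=\tfrac12-8\tau.\tag{4}$$

Run the algorithm on the monotone $k$-submodular function $\varphi(|\operatorname{supp}(\mathbf x)|/n)$. Let $Q$ consist of its queries and its output. Then $\ln|Q|\le\frac1{600\epsilon}=\delta/\eta$.

A uniformly random $\mathbf o\in[k]^V$ agrees with a fixed $\mathbf q$ on at most $n/k\le\tau n/6$ elements in expectation. By the Chernoff bound, it agrees on more than $\tau n$ elements with probability at most $2^{-\tau n}\le2^{-1/(6\epsilon)}<1/|Q|$. So we can fix $\mathbf o\in[k]^V$ that agrees with every $\mathbf q\in Q$ on at most $\tau n$ elements.

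We identify labelings with the integer points of
$$\mathcal P=\Big\{X\in[0,1]^{V\times[k]}:\textstyle\sum_iX_{e,i}\le1\text{ for all }e\Big\}.$$
Call a coordinate $(e,i)$ *right* if $i=\mathbf o(e)$ and *wrong* otherwise. For $X\in\mathcal P$, define
$$a=\frac1n\sum_{u\text{ right}}X_u,\qquad b=\frac1n\sum_{u\text{ wrong}}X_u,\qquad d_{\mathbf q}=\frac1n\sum_{\substack{(e,i)\text{ wrong}\\ i\ne\mathbf q(e)}}X_{e,i},$$
and the soft minimum
$$d=-\eta\ln\Big(\frac1{|Q|}\sum_{\mathbf q\in Q}\exp(-d_{\mathbf q}/\eta)\Big)\ge0.$$
Put $B=\min\{a,\tau\}$, $A=a-B$ and $t=b+B$. Note that $t+A\le1$ and $A+B\le1$.

Fix a twice continuously differentiable function $\rho$ with $\rho=0$ on $[0,\delta]$, $\rho'=1$ on $[2\delta,\infty)$ and $0\le\rho''\le2/\delta$. Then $0\le\rho'\le1$ and $\rho(d)\ge\max\{0,d-2\delta\}$. Finally, let
$$F(X)=\varphi(t)+A\varphi'(t)+2\eta\big(A(d-2\delta)+B\rho(d)\big),$$
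and let $f$ be the restriction of $F$ to labelings.

### 4.2 Properties of $f$

Write $\partial_u$ for $n$ times the right-hand partial derivative in $X_u$. Let $\pi$ be the distribution on $Q$ proportional to $\exp(-d_{\mathbf q}/\eta)$, and let $\pi_{(e,i)}=\Pr_\pi[\mathbf q(e)=i]$. The function $d$ does not depend on right coordinates. For wrong coordinates $u$ and $v$,
$$\partial_ud=1-\pi_u,\qquad|\partial_v\partial_ud|\le\frac1{4\eta},\tag{5}$$
because the second derivative is $-1/\eta$ times the covariance of two indicators under $\pi$.

The derivatives $M_u=\partial_uF$ are given by the following formulas, which we use on all of $\mathcal P$:
$$M_u=\begin{cases}\varphi'(t)+A\varphi''(t)+2\eta\big(A+B\rho'(d)\big)(1-\pi_u)&u\text{ wrong},\\ \varphi'(t)+2\eta\rho(d)&u\text{ right},\ a<\tau,\\ \varphi'(t)+2\eta(d-2\delta)&u\text{ right},\ a\ge\tau.\end{cases}$$

**Lemma 7.** *On $\mathcal P$, every $M_u$ is non-increasing in every coordinate, and $M_{(e,i)}+M_{(e,j)}\ge0$ for $i\ne j$.*

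*Proof.* For the first claim, we increase a coordinate $v$, possibly equal to $u$.

**Case 1: $u$ and $v$ are wrong.** By (4) and (5),
$$\begin{aligned}\partial_vM_u&=\varphi''(t)+2\eta A+2\eta B\rho''(d)(1-\pi_u)(1-\pi_v)+2\eta\big(A+B\rho'(d)\big)\partial_v\partial_ud\\&\le(-1+\eta)+2\eta+4\eta^2+\tfrac12<0.\end{aligned}$$

**Case 2: exactly one of them is wrong.** Then $M_u$ is continuous along the move, and $\partial_vM_u\le\varphi''(t)+2\eta<0$.

**Case 3: both are right.** Then $M_u$ decreases while $a<\tau$ and is constant once $a\ge\tau$. At $a=\tau$ it jumps by $2\eta(d-2\delta-\rho(d))\le0$.

For the second claim, expand
$$\varphi'(t)+A\varphi''(t)=2\tau+(1-t-A)(1-\eta t)-\eta A(1-t)\ge2\tau-\eta A.$$
So a wrong coordinate has $M_u\ge2\tau-\eta A+2\eta A(1-\pi_u)$. Two distinct wrong coordinates $u,v$ of one element satisfy $\pi_u+\pi_v\le1$, and hence $M_u+M_v\ge4\tau$.

Since $A\le1-t$, we also have
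$$\varphi'(t)-4\tau\ge A/2-2\tau.\tag{6}$$
A right coordinate has $M_u\ge\varphi'(t)-4\tau$. Its sum with a wrong coordinate is therefore at least $A/2-\eta A\ge0$. $\square$

**Lemma 8.** *The function $f$ is non-negative and $k$-submodular.*

*Proof.* Let $\mathbb I_u$ be the unit vector of coordinate $u$. We have
$$\Delta_{e,i}f(\mathbf x)=\frac1n\int_0^1M_{(e,i)}\big(\mathbf x+s\mathbb I_{(e,i)}\big)\,ds,$$
so Lemma 7 gives (OS). For (PM), let $X_s=\mathbf x+s\mathbb I_{(e,i)}+(1-s)\mathbb I_{(e,j)}\in\mathcal P$. Substitute $1-s$ for $s$ in the integral for $j$. Both parts of Lemma 7 then give
$$\Delta_{e,i}f(\mathbf x)+\Delta_{e,j}f(\mathbf x)\ge\frac1n\int_0^1\big(M_{(e,i)}(X_s)+M_{(e,j)}(X_s)\big)\,ds\ge0.$$
By Lemma 1, $f$ is $k$-submodular.

If $A=0$, then $F\ge\varphi(t)\ge0$. If $A>0$, then $t\ge\tau$, so $\varphi(t)\ge\tau\varphi'(\tau)\ge\tau$. By (6), $F\ge\tau+A(A/2-2\tau)\ge\tau-2\tau^2\ge0$. $\square$

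### 4.3 Proof of Theorem 6

At a point $\mathbf q\in Q$ we have $a\le\tau$, so $A=0$ and $t=a+b$. We also have $d_{\mathbf q}=0$, so $d\le\eta\ln|Q|\le\delta$ and $\rho(d)=0$. Thus $f(\mathbf q)=\varphi(|\operatorname{supp}(\mathbf q)|/n)$.

On $f$, the algorithm therefore receives the same answers as before and returns the same output. Its value is at most $\varphi(1)=\frac12-8\tau$.

At $\mathbf o$ we have $t=\tau$, $A=1-\tau$ and $d=0$. By concavity and (4),
$$f(\mathbf o)\ge\varphi(\tau)+(1-\tau)\varphi'(\tau)-4\tau\ge\varphi'(\tau)-4\tau\ge1-4\tau.$$
Since $\epsilon=6\tau$, we have $(\frac12-\epsilon)(1-4\tau)=\frac12-8\tau+24\tau^2>\frac12-8\tau$. $\square$

**Corollary 9.** *A deterministic $1/2$-approximation requires $2^{\Omega(\min\{k,\sqrt n\})}$ queries. Moreover, there is an absolute constant $c_0>0$ such that, whenever $(kn)^3\le T\le\exp(c_0\min\{k,\sqrt n\})$, the best deterministic ratio with $T$ queries is $\frac12-\Theta(1/\log T)$.*

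*Proof.* For the first claim, apply Theorem 6 with $\epsilon=36/\min\{k,\sqrt n\}$, once this is at most $1/100$. For the second, apply Theorem 6 with $\epsilon=1/(600\ln(T+1))$, and Theorem 2 with $\ell$ a small constant multiple of $\log T$. $\square$

## 5 Beyond $1/2$ for Fixed $k$

Theorem 6 needs many labels. We show that for fixed $k$, slightly more than polynomially many queries suffice to pass $1/2$.

**Definition 2.** A vector $y\in\mathbb R^k$ is *admissible* if $y_i+y_j\ge0$ for all $i\ne j$. A *$c$-rule* assigns to each admissible $y$ a probability vector $p=p(y)$ such that
$$\sum_ip_i(a_r-a_i)\le c\,\langle p,y\rangle\qquad\text{for all }r\in[k]\text{ and all admissible }a\le y.$$

Iwata et al. (2016) showed that a $c$-rule gives a randomized $\frac1{1+c}$-approximation. Oshima (2021) constructed rules with $c=k^2/(k^2+1)$ for every $k\ge3$, and with $c=(\sqrt{17}-1)/4$ for $k=3$.

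**Theorem 10.** *Fix $k$, $\epsilon>0$ and a $c$-rule with $0<c\le1$. There is a deterministic $(\frac1{1+c}-\epsilon)$-approximation for Problem 1 that makes $n^{\mathcal O(\log\log n)}$ queries. In particular, this many queries give a ratio above $1/2$ for every fixed $k\ge3$, and the ratio $\frac k{2k-1}-\epsilon$ for every fixed $k\ge7$.*

### 5.1 Construction of the Sample Space

We need a small sample space in which the label of one element can be changed without creating a conflict at any other element. Leaving a few elements blank makes this possible.

**Lemma 11.** *Fix integers $N\ge2$ and $1/\delta\ge2$. There are a set $\Omega$ of size $n^{\mathcal O(\log\log n)}$, maps $\xi_e:\Omega\to\mathbb Z_N\cup\{\bot\}$ and permutations $T_e$ of $\Omega$, for $e\in V$, with the following properties.*

1. *$\xi_e=\bot$ on exactly a $\delta$ fraction of $\Omega$.*
2. *$\xi_e(T_e\omega)=\xi_e(\omega)+1$, where $\bot+1=\bot$.*
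3. *For $e'\ne e$ and every $\omega$, the values $\xi_{e'}(T_e^j\omega)$ for $0\le j<N$ include at most one element of $\mathbb Z_N$.*

*Proof.* Let $d=\mathcal O(\log n)$ be a multiple of $1/\delta$ with $2n\exp(-\delta^2d/(2N^2))<1$. By Hoeffding's inequality, we can greedily choose $\sigma_e\in\{\pm1\}^d$ with $|\langle\sigma_e,\sigma_{e'}\rangle|\le\delta d/N$ for all $e\ne e'$.

Let $\Omega=\mathbb Z_{Nd}^d$ and $T_e\omega=\omega+\sigma_e$. Let $\theta_e(\omega)\in\{0,\dots,Nd-1\}$ be the residue of $\langle\omega,\sigma_e\rangle$. Set $\xi_e=\bot$ if $(\theta_e\bmod d)<\delta d$, and $\xi_e=\lfloor\theta_e/d\rfloor$ otherwise.

Part 1 holds because $\theta_e$ is uniform, and part 2 holds because $T_e$ adds $d$ to $\theta_e$. For part 3, the $N$ values of $\theta_{e'}$ are within cyclic distance $\delta d$ of each other. Residues that give different elements of $\mathbb Z_N$ are farther apart than that. $\square$

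### 5.2 Proof of Theorem 10

Choose integers $\ell\ge\max\{2,2/\epsilon\}$ and $1/\delta\ge8\ell/c$. Put $N=k/\delta$ and $m=k/\delta^2$. Run steps 1 and 2 of Algorithm 1.

A *state* $(\mathbf x,R)$ consists of a labeling and a set $R$ of undecided elements outside its support. For each $h$, start from $(\mathbf z_h,V\setminus\operatorname{supp}(\mathbf z_h))$ and perform $m$ rounds of the following form.

1. For $e\in R$, let $y_e$ be the vector of its marginals at $\mathbf x$, and let $p_e=p(y_e)$. Choose a map $\mathbb Z_N\to[k]$ whose label frequencies $\tilde p_e$ satisfy $\|\tilde p_e-p_e\|_1\le k/N=\delta$. Let $\mathbf u^\omega(e)$ be the image of $\xi_e(\omega)$, with $\bot$ mapped to $0$.
2. Set $C=\emptyset$ and scan $R$. With $\omega$ uniform in $\Omega$, add $e$ to $C$ if
$$\mathbb E_\omega\sum_i\big(y_{e,i}-\Delta_{e,i}f(\mathbf x+\mathbf u^\omega|_C)\big)\le\delta g_e.\tag{7}$$
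3. For every $\omega\in\Omega$, create the child state $(\mathbf x+\mathbf u^\omega|_C,\ R\setminus C)$.

Return the best labeling $\mathbf s$ in a final state. Since $\ell$ and $m$ are constants, this takes $n^{\mathcal O(\log\log n)}$ queries. For the analysis we follow a uniformly random child in each round and track
$$\Psi(\mathbf x,R)=c f(\mathbf x)+f(\mathbf x+\mathbf o|_R).$$

**Lemma 12.** *From any state, one round decreases $\Psi$ by at most $7\delta\sum_{e\in C}g_e$ in expectation.*

*Proof.* By Lemma 3, all marginals of $e$ below lie in $[-g_e,g_e]$. The label $\mathbf u^\omega(e)$ equals $i\in[k]$ with probability $(1-\delta)\tilde p_{e,i}$, and every summand in (7) is non-negative. Adding the elements of $C$ in scan order gives
$$\mathbb Ef(\mathbf x+\mathbf u^\omega|_C)-f(\mathbf x)\ge\sum_{e\in C}\big((1-\delta)\langle\tilde p_e,y_e\rangle-\delta g_e\big)\ge\sum_{e\in C}\big(\langle p_e,y_e\rangle-3\delta g_e\big).\tag{8}$$

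Let $\mathbf v^\omega=\mathbf x+\mathbf u^\omega|_C+\mathbf o|_{R\setminus C}$. We pass from $\mathbf x+\mathbf o|_R$ to $\mathbf v^\omega$ by first erasing the labels that change and then inserting the new ones. By (OS), the decrease in $f$ is at most $\sum_{e\in C}\Lambda_e(\omega)$. Here, with $r=\mathbf o(e)$ and $i=\mathbf u^\omega(e)$,
$$\Lambda_e(\omega)=\begin{cases}0&i=r,\\ y_{e,r}&i=0,\\ y_{e,r}-\Delta_{e,i}f(\mathbf v^\omega|_{V\setminus\{e\}})&\text{otherwise.}\end{cases}$$

Fix $e\in C$ and $\omega$, and average $\Lambda_e$ over the points $T_e^j\omega$ for $0\le j<N$. If $\xi_e(\omega)=\bot$, the average is at most $g_e$.

Otherwise, the labels of $e$ at these points have frequencies $\tilde p_e$. By part 3 of Lemma 11, the $N$ labelings $\mathbf v^{T_e^j\omega}|_{V\setminus\{e\}}$ have a common extension that leaves $e$ blank. Let $a$ be the vector of marginals of $e$ there. It is admissible and satisfies $a\le y_e$, and both properties survive raising $a_r$ to $y_{e,r}$. By (OS) and Definition 2, the average is at most
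$$\sum_{i\ne r}\tilde p_{e,i}(y_{e,r}-a_i)\le c\langle p_e,y_e\rangle+2\delta g_e.$$

Since $T_e$ preserves the uniform distribution, $\mathbb E\Lambda_e\le c\langle p_e,y_e\rangle+4\delta g_e$. Subtracting the sum of these bounds from $c$ times (8) proves the lemma. $\square$

It remains to account for the elements that are never decided. The sum $\sum_i\Delta_{e,i}f(\mathbf x)$ is non-increasing and lies in $[0,kg_e]$, by (OS), (PM) and Lemma 3. Each round in which $e$ fails (7) lowers this sum by at least $\delta g_e$ in conditional expectation. An element that is undecided at the end has failed $m$ times. Hence
$$g_e\Pr[e\text{ is undecided at the end}]\le\frac{kg_e}{\delta m}=\delta g_e.$$

In a final state, $\Psi\le(1+c)f(\mathbf x)+\sum_{e\in R}g_e$. Each element enters $C$ at most once, so Lemma 12 gives
$$(1+c)f(\mathbf s)\ge cf(\mathbf z_h)+f(\mathbf o_h)-8\delta G.$$
Sum over $h$, and use Lemma 3 and $8\delta\ell\le c$. We obtain $(1+c)\ell f(\mathbf s)\ge(\ell-2)f(\mathbf o)$, which is the first claim. The other claims follow from Oshima's rules and Lemma 13 below. $\square$

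### 5.3 A Rule with the Optimal Ratio

The randomized ratio $k/(2k-1)-\epsilon$ for non-monotone functions is due to Aggarwal (2026). We need it in the form of Definition 2, and give a short derivation for $k\ge7$.

**Lemma 13.** *For $k\ge7$ there is a $(1-1/k)$-rule.*

*Proof.* Sort $y_1\ge\dots\ge y_k$. If $y_2\le0$, take $p_1=1$. Then $y_1\ge0$, and $a_r-a_1\le2a_r\le0$ for $r\ne1$.

Otherwise, put $p_i=1-L/y_i$ if $y_i>L$ and $p_i=0$ if not, with $L>0$ chosen so that $\sum_ip_i=1$. Then $(1-p_i)y_i\le L$ for all $i$, and $\langle p,y\rangle=LH$, where by convexity
$$H=\sum_i\frac{p_i}{1-p_i}\ge\frac k{k-1}.$$
The left side in Definition 2 is at most $L-\sum_{i\ne r}p_ia_i$. If this sum is non-negative, we are done.

If it is negative, then $a_j=-b<0$ for some $j\ne r$, and all other entries of $a$ are at least $b$. Put $z=1-p_j-p_r$. The sum is at least $-b(p_j-z)$, so $p_j>z$. Some index $l\notin\{j,r\}$ has $p_l\le z/5$, and $b\le y_l\le L/(1-p_l)$. Since $p_j-z\le1-p_l$, the left side in Definition 2 is at most
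$$L\Big(1+\frac{p_j-z}{1-p_l}\Big)\le L(1+p_j-z+p_l)\le L\Big(2p_j+p_r+\frac z5\Big).$$

By AM–GM, $\frac p{1-p}\ge s^2p-(s-1)^2$ for $s>0$. Use $s=7/4$ for $p_j$, $s=7/5$ for $p_r$ and $s=1$ for the other entries. As $p_j+p_r+z=1$, this gives
$$H\ge2.34\,p_j+1.2375\,p_r+0.2775\,z\ge\tfrac76\Big(2p_j+p_r+\frac z5\Big).$$
The left side is therefore at most $\frac67LH\le(1-\frac1k)\langle p,y\rangle$. $\square$

## 6 Conclusion

The $1/2$-approximation for non-monotone $k$-submodular maximization can be derandomized up to any $\epsilon>0$. The price is $2^{\Theta(1/\epsilon)}$ queries, up to factors polynomial in $k$ and $n$, and exact derandomization with polynomially many queries is impossible. For fixed $k\geq3$, deterministic algorithms pass $1/2$ with $n^{\mathcal O(\log\log n)}$ queries. Making that bound polynomial remains open, as does extending the paired analysis to size and matroid constraints.
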